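# The learning curve of mean-field Langevin dynamics: exact error exponents for sparse parities and juntas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two guarantees are known for a two-layer network trained by the *mean-field Langevin dynamics* (MFLD) on $k$-sparse parity in dimension $d$. The test error is $\tilde O(d/n)$, and it vanishes once the sample size $n$ is roughly $d^2$. We ask which inputs are misclassified between these two regimes, and how rare they are. For fixed $k$, fixed output scale and regularization of order $1/d$, we prove that the error is $\exp(-\Theta(n/d))$ throughout $Cd\le n\le d^2/C$. The first guarantee is therefore exponentially loose, while the second has the correct order. The mistakes are governed by $2^k$ spurious linear features, the sample means of the irrelevant coordinates within each pattern of the relevant ones. This description gives the exact error exponent and locates the transition to perfect classification, in terms of one scalar statistic of the trained network. The results extend to every nonconstant function of $k$ coordinates.

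## 1 Introduction

**Two guarantees for MFLD.** MFLD is the infinite-width limit of noisy gradient descent on a two-layer network. It converges to the minimizer of an entropy-regularized empirical risk (Hu et al., 2019; Nitanda et al., 2022; Chizat, 2022). Suzuki et al. (2023) analyzed this minimizer on $k$-sparse parity with regularization $\lambda\asymp1/d$. Their "Type II" bound gives test error $\tilde O(d/n)$ by controlling the loss. Their "Type I" bound gives perfect classification at $n=\tilde\Omega(d^2)$ by controlling the output uniformly.

**The range in between.** Neither bound comes with a converse. At $n=d^{3/2}$, for instance, they allow any error between zero and about $d^{-1/2}$. Mean-square estimates cannot settle the matter. The population solution has a margin, so mistakes occur only at inputs where the trained network behaves atypically. This leads to the following question.

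*Which inputs does the network trained by MFLD misclassify, and exactly how rare are they?*

### 1.1 Our Contributions

We keep the architecture, loss and hyperparameter scaling of Suzuki et al. (2023), and treat $k$ as a constant.

- **A two-sided learning curve.** The test error is $\exp(-\Theta(n/d))$ for $Cd\le n\le d^2/C$ (Theorem 1). This improves the sample complexity for error $\epsilon$ from $\tilde O(d/\epsilon)$ to $O(d\log(1/\epsilon))$, and rules out perfect classification throughout this range.

- **A description of the mistakes.** Outside a set much smaller than the error set, the network is close to an explicit function of the $k$ relevant bits and $2^k$ linear forms in the irrelevant bits (Theorem 2).

- **The exact exponent.** For $d\ll n\lesssim d^2$, the error is $\exp\{-(1+o(1))\,d\,\Psi(\hat\varrho\sqrt n/d)\}$ until it vanishes at $n\approx 2d^2/(\pi\hat\varrho^2)$ (Theorem 3). Here $\Psi$ is a universal function, and $\hat\varrho\asymp1$ is computed from a $(k+3)$-dimensional marginal of the trained parameters.

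| Authors | method | sample size | class error | matching lower bound |
|---|---|---|---|---|
| Suzuki et al. (2023), Type II | MFLD | $n\gtrsim d$ | $\tilde O(d/n)$ | No |
| Suzuki et al. (2023), Type I | MFLD | $n=\tilde\Omega(d^2)$ | $0$ | No |
| Glasgow (2023), $k=2$ | SGD | $\tilde O(d)$ | $o(1)$ | No |
| Kou et al. (2024) | thresholded sign SGD | $\tilde O(d^{k-1})$ | $e^{-\Omega(\sqrt d)}$ | No |
| This work | MFLD | $Cd\le n\le d^2/C$ | $e^{-\Theta(n/d)}$ | Yes |

Table 1: Test error on $k$-sparse parity for fixed $k$. The last column refers to the error of the same method. The two SGD methods run in polynomial time, and we make no such claim for MFLD.

### 1.2 Additional Related Works

Later statistical analyses of MFLD treat anisotropic inputs (Nitanda et al., 2024) and multi-index models (Mousavi-Hosseini et al., 2024; Shang et al., 2026). Their rates at near-linear sample size are polynomial in $n$. Exponential rates under a hard margin are classical (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007), but those results do not determine the dependence on $d$ for this model.

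Exponents proportional to $n/d$ appear for linear classifiers (Cao et al., 2021). They also appear as upper bounds for convolutional networks on XOR-type data when $d\gtrsim n^2$ (Meng et al., 2023). The accumulation of small coordinatewise weights along a sign vector is familiar from adversarial examples for linear models (Goodfellow et al., 2015; Schmidt et al., 2018). We show that this mechanism determines the ordinary test error of a Gibbs measure with nonconvex potential and vanishing temperature.

## 2 Problem Setting

Fix $k\ge1$, and let $q=2^k$ and $m=d-k$. The input is $z=(\sigma,\xi)/\sqrt d$, where $(\sigma,\xi)$ is uniform on $\{\pm1\}^k\times\{\pm1\}^m$. The label $y=y_\sigma\in\{\pm1\}$ is a fixed nonconstant function of the *pattern* $\sigma$.

**Example 1** ($k$-sparse parity). $y_\sigma=\sigma_1\cdots\sigma_k$.

We write $P$ for the population average, $P_n$ for the average over $n$ i.i.d. samples, and $\|g\|_n^2=P_n[g^2]$. The indicator of pattern $\sigma$ is $\mathbf 1_\sigma$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $G$ is a standard normal variable.

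**Mean-field two-layer network.** A neuron is $h_x(z)=\bar R[\tanh(z^\top x_1+x_2)+2\tanh x_3]/3$. Put $a=\bar R/3$, $\psi=\tanh$, $b=x_2$ and $x_1=\sqrt d\,(u,v)$, with $u\in\mathbb R^k$ and $v\in\mathbb R^m$. Then
$$h_x(\sigma,\xi)=a\,[\psi(p_\sigma+v\cdot\xi)+2\psi(x_3)],\qquad p_\sigma:=u\cdot\sigma+b .$$
The network is $f_\mu=\int h_x\,\mu(\mathrm dx)$.

**The limit of MFLD.** Let $\ell(t)=\log(1+e^{-t})$, $\nu=\mathcal N(0,I/(2\lambda_1))$ and $\lambda=\tau/d$. MFLD converges to
$$\hat\mu=\operatorname*{argmin}_\mu\ P_n[\ell(yf_\mu)]+\lambda\,\mathrm{KL}(\mu\|\nu).$$
Let $\mu^*$ be the minimizer with $P$ in place of $P_n$. We write $\hat f=f_{\hat\mu}$, $f^*=f_{\mu^*}$ and $\mathrm{err}(f)=P(yf\le0)$. The parameters $\bar R,\lambda_1,\tau>0$ do not depend on $d$.

## 3 Main Assumption and Theoretical Tools

**Gibbs form.** Let $A_\sigma(t)=y_\sigma/(1+e^{y_\sigma t})$, so that $A_\sigma'=-\ell''$. Both minimizers are unique (Hu et al., 2019, Proposition 2.5). With $\hat\alpha=A_\sigma(\hat f)$ and $\alpha^*=A_\sigma(f^*)$, they satisfy
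$$\frac{\mathrm d\hat\mu}{\mathrm d\nu}\propto e^{P_n[\hat\alpha h_x]/\lambda},\qquad \frac{\mathrm d\mu^*}{\mathrm d\nu}\propto e^{P[\alpha^*h_x]/\lambda}.\tag{1}$$
By uniqueness, $\mu^*$ is invariant under sign changes of the coordinates of $v$. Hence $f^*$ depends only on $\sigma$.

**Condition on the population solution.**

**Assumption 1.** *There is $\gamma>0$ such that $y_\sigma f^*(\sigma)\ge\gamma$ for all $\sigma$ and all large $d$.*

**Proposition 1.** *For parity, Assumption 1 holds for every $\bar R,\lambda_1>0$ if $\tau$ is small enough. For any nonconstant $y$, it holds if $\bar R$ is large enough and $\tau$ is small enough.*

The parity case is essentially Propositions 3 and 4 of Suzuki et al. (2023). A short proof is in Appendix A. From now on Assumption 1 is in force and $d$ is large. Unless stated otherwise, constants $c,C>0$ depend only on $k,\bar R,\lambda_1,\tau,\gamma$.

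**A typical sample.** Let $M\in\mathbb R^{q\times m}$ have rows
$$M_\sigma=P_n[\mathbf 1_\sigma\,\xi].$$
These vectors have population value zero. Let $\bar M_j\in\mathbb R^q$ be the $j$-th column of $\sqrt{qn}\,M$, and put $\bar\xi=(1,\xi)$.

**Lemma 1.** *Let $n\ge d$.*

*(i) There is an event $\mathcal E_1$ of probability at least $1-e^{-d}$ on which*
$$\big|(P_n-P)[\mathbf 1_\sigma\, g(p+w\cdot\xi)\,(e\cdot\bar\xi)(e'\cdot\bar\xi)]\big|\le C\sqrt{d/n}$$
*for all $\sigma$, $p\in\mathbb R$, $w\in\mathbb R^m$, unit vectors $e,e'$, and $g\in\{\mathbf 1_{(0,\infty)},\psi,\psi',\psi''\}$.*

*(ii) There is a sequence $\epsilon_d\to0$, independent of $n$, such that the event $\mathcal E_2=\{W_2(\frac1m\sum_j\delta_{\bar M_j},\mathcal N(0,I_q))\le\epsilon_d\}$ has probability at least $1-\epsilon_d$.*

All our results hold deterministically on $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

**Standard tools.** We use four published results.

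- **(T1)** Let $\mathsf u$ be uniform on the sphere of radius $r$ in $\mathbb R^m$. For every law $\mathsf p$ on that sphere, $W_2^2(\mathsf p,\mathsf u)\le\frac{2r^2}{m-2}\mathrm{KL}(\mathsf p\|\mathsf u)$. Also $\mathrm{Var}_{\mathsf u}(g)\le\frac{r^2}{m-1}\mathrm{Lip}(g)^2$ (Otto and Villani, 2000; Bakry et al., 2014).
- **(T2)** For continuous $h$ with $|h|\le1$, Stein's equation $tg(t)-r^2g'(t)=h(t)-\mathbb Eh(rG)$ has a solution with $|g|\le C/r$ and $|g'|\le C/r^2$ (Chen et al., 2011, Lemma 2.4).
- **(T3)** For $Q\succeq0$, $P\big(\sqrt{\xi^\top Q\xi}>\sqrt{\operatorname{tr}Q}+\eta\big)\le2e^{-c\eta^2/\|Q\|}$ (Rudelson and Vershynin, 2013, Theorem 2.1).
- **(T4)** Suppose $N_j\to\infty$ and $N_j^{-1}\log\mathbb Ee^{N_j\eta\cdot X_j}$ converges on $\mathbb R^q$ to a finite differentiable function. Then $X_j$ satisfies the large deviation principle with speed $N_j$, and the rate is the Legendre transform of the limit (Gärtner–Ellis; Dembo and Zeitouni, 1998, Theorem 2.3.6).

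## 4 Main Result: Learning Curve and Error Exponent

### 4.1 Matching Upper and Lower Bounds

**Theorem 1.** *There are $c,C>0$ such that the following hold for every pattern $\sigma$.*

*(a) On $\mathcal E_1$, if $n\ge Cd$, then*
$$P_\xi\big(y_\sigma\hat f(\sigma,\xi)\le\gamma/2\big)\le e^{-cn/d}.$$
*This probability is zero if $n\ge Cd^2$.*

*(b) On $\mathcal E$, if $Cd\le n\le d^2/C$, then*
$$P_\xi\big(y_\sigma\hat f(\sigma,\xi)\le-\gamma/2\big)\ge e^{-Cn/d}.$$

The proof is in Appendix C. For (a), we compare $\hat\mu$ with the measure obtained by rotating each $v$ at random. Optimality bounds the KL divergence between the two by $O(d^2/n)$. For $n\ll d^2$ this says nothing in total variation, but on a sphere it gives a transport distance of $O(\sqrt{d/n})$. That is enough for sub-Gaussian tails of the output. Part (b) needs the finer description in Section 4.2.

**Corollary 1.** *On $\mathcal E$, let $Cd\le n\le d^2/C$, and let $f$ be any function with $\|f-\hat f\|_\infty<\gamma/2$. Then*
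$$e^{-Cn/d}\le\mathrm{err}(f)\le e^{-cn/d}.$$
*Moreover, all but an $e^{-n/d}$ fraction of inputs become misclassified after flipping $O(\sqrt n)$ suitably chosen irrelevant bits.*

With enough particles and iterations and a small enough step size, discretized MFLD achieves this uniform approximation with high probability (Suzuki et al., 2023, Section 3). Both bounds therefore apply to the finite-width algorithm.

### 4.2 Which Inputs Are Misclassified

Let $r=|v|$ and $\theta=(u,b,x_3,r)$, and let $\hat\pi$ be the law of $\theta$ under $\hat\mu$. Put
$$\beta=a/\tau,\qquad \varphi_r(p)=\mathbb E\,\psi(p+rG),\qquad \chi(\theta)=\big(\varphi_r'(p_\sigma)\big)_\sigma\in(0,\infty)^q .$$
Define the *reduced network*
$$F_\sigma(t)=a\,\mathbb E_{\hat\pi}\big[\varphi_r(p_\sigma+\beta r^2\chi\cdot t)+2\psi(x_3)\big],\qquad t\in\mathbb R^q,$$
and the $q\times q$ matrices
$$\Gamma=a\beta\,\mathbb E_{\hat\pi}[r^2\chi\chi^\top],\qquad \Lambda=\operatorname{diag}\big(A_\sigma(F_\sigma(0))\big)^{-1}\Big(I+\tfrac1q\operatorname{diag}\big(\ell''(F_\sigma(0))\big)\Gamma\Big).$$
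These objects depend on the data only through $\hat\pi$. Lemma 5 shows that $\Lambda$ is invertible.

**Theorem 2.** *Fix $K>0$. On $\mathcal E_1$, if $Cd\le n\le Kd^2$, then*
$$P\Big(\big|\hat f(\sigma,\xi)-F_\sigma(\Lambda^{-1}M\xi)\big|>(d/n)^{1/8}\Big)\le C_K\exp\big(-c_K(n/d)^{5/4}\big).$$

When $n/d\to\infty$, the exceptional set is negligible compared with the error set. The irrelevant bits therefore act only through the $q$ numbers $M\xi$. The term containing $\Gamma$ describes feedback from the loss, which damps the spurious features but does not remove them.

### 4.3 The Exact Exponent and the Transition to Perfect Classification

Define
$$\hat\varrho=\sqrt q\,\min\{|\Lambda t|:\ y_\sigma F_\sigma(t)\le0\text{ for some }\sigma\},\qquad \Psi(\zeta)=\sup_{\eta\ge0}\{\eta\zeta-\mathbb E\log\cosh(\eta G)\}.$$
The function $\Psi$ is continuous and increasing on $[0,\sqrt{2/\pi}]$ and infinite beyond. It satisfies $\Psi(\zeta)\sim\zeta^2/2$ at zero and $\Psi(\sqrt{2/\pi})=\log2$.

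**Theorem 3.** *Let $d\to\infty$ with $n/d\to\infty$ and $n=O(d^2)$. Fix $\epsilon>0$ and put $\zeta=\hat\varrho\sqrt n/d$. Uniformly on $\mathcal E$, we have $c\le\hat\varrho\le C$, and:*

- *if $\zeta\le\sqrt{2/\pi}-\epsilon$, then $-\log\mathrm{err}(\hat f)=(1+o(1))\,d\,\Psi(\zeta)$;*
- *if $\zeta\ge\sqrt{2/\pi}+\epsilon$, then $\mathrm{err}(\hat f)=0$ for large $d$.*

*In particular, $\mathrm{err}(\hat f)=\exp\{-(1+o(1))\,\hat\varrho^2n/(2d)\}$ when $d\ll n\ll d^2$.*

**Comparison with prior results.** The two regimes of Suzuki et al. (2023) are the ends of a single curve. Perfect classification begins where the error on this curve reaches $2^{-d}$, the mass of one input. At $n=d^{3/2}$ the error is $e^{-\Theta(\sqrt d)}$, whereas the earlier bound is $\tilde O(d^{-1/2})$.

Kou et al. (2024) guarantee error $e^{-\Omega(\sqrt d)}$ from $\tilde O(d^{k-1})$ samples. That is more than $d^{3/2}$ for every $k\ge3$, and less for $k=2$. Their algorithm thresholds gradients in the coordinate basis, while our results are unchanged if the hypercube is rotated.

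## 5 Conclusion and Discussion

We determined the classification error of MFLD on sparse Boolean targets between the linear and quadratic sample regimes. The remaining mistakes are large deviations of finitely many spurious linear features.

The analysis has three limitations. First, it fixes $k$, $\bar R$, $\lambda_1$ and $\lambda d$, so the lower bound does not cover hyperparameters that scale differently with $d$. Second, it does not treat $n<Cd$. Third, $\hat\varrho$ is a statistic of the trained network. We bound it above and below by constants, but do not prove that it has a deterministic limit.

## A Proof of Proposition 1

Let $\varphi=\varphi_{1/\sqrt{\lambda_1}}$. The translate of $\nu$ with mean $((\sqrt d\,u,0),b,0)$ has output $a\varphi(u\cdot\sigma+b)$ and KL divergence $\lambda_1(d|u|^2+b^2)$.

The functions $\sigma\mapsto\varphi(u\cdot\sigma+b)$ span $\mathbb R^q$, because their limits include the constant $1$ and every $2\cdot\mathbf 1_\sigma-1$. Since $\varphi$ is odd, some finite convex combination of them equals $\gamma_1y$ with $\gamma_1>0$. By convexity, the corresponding mixture has KL divergence at most $C_1d$. Here $\gamma_1$ and $C_1$ depend only on $y$ and $\lambda_1$. Therefore
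$$P[\ell(yf^*)]\le\ell(a\gamma_1)+C_1\tau .$$
For large $\bar R$ and small $\tau$, the right side is at most $\ell(1)/q$. This forces $y_\sigma f^*(\sigma)\ge1$ for every $\sigma$.

For parity we use the symmetry argument of Suzuki et al. (2023). Let $T_j$ flip coordinate $j\le k$. The map $(u,v,b,x_3)\mapsto(-T_ju,-v,-b,-x_3)$ preserves the population objective, so $f^*(\sigma)=-f^*(T_j\sigma)$. Thus $y_\sigma f^*(\sigma)$ is constant. By the display, it is at least $a\gamma_1/2$ for small $\tau$. $\square$

## B Proofs of auxiliary lemmas

Put
$$\delta=\max\{\sqrt{d/n},\,d^{-2/3}\}.$$
Except in B.1, we work on $\mathcal E_1$ and take $d$ and $n/d$ larger than suitable constants, so that $\delta$ is small. Note that $1/d\le\delta^{3/2}$. With $\kappa=\ell''(\bar R)/2$, we have
$$\ell(y_\sigma t')\ge\ell(y_\sigma t)-A_\sigma(t)(t'-t)+\kappa(t'-t)^2\qquad(|t|,|t'|\le\bar R).\tag{2}$$

### B.1 Proof of Lemma 1

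(i) Fix $\sigma,e,e'$ and let $Z=\mathbf 1_\sigma(e\cdot\bar\xi)(e'\cdot\bar\xi)$, which has bounded sub-exponential norm. Let $Y=\sup_{\mathcal H}|(P_n-P)[Z\mathbf 1_{\mathcal H}]|$, where $\mathcal H$ ranges over the sets $\{p+w\cdot\xi>0\}$. This class has VC dimension $m+1$, so $\mathbb EY\le C\sqrt{d/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

The $i$-th Doob martingale increment of $Y$ is at most $(|Z_i|+P|Z|)/n$ in absolute value. It is therefore conditionally sub-exponential with norm $O(1/n)$. Bernstein's inequality gives
$$\mathbb P(Y>\mathbb EY+t)\le e^{-cn\min(t^2,t)}.$$
Take $t=C\sqrt{d/n}$ and a union bound over $\sigma$ and over $1/4$-nets for $e,e'$. By bilinearity, passing to all unit vectors costs a factor of two. The other choices of $g$ follow from $g(t)=g(-\infty)+\int g'(s)\mathbf 1\{t>s\}\,\mathrm ds$ and $\int|g'|<\infty$.

(ii) Take any sequence $n\ge d\to\infty$ and condition on the patterns of the sample. The $\bar M_j$ are then i.i.d. with bounded fourth moments. Their coordinates are independent sums of $n_\sigma$ signs, scaled by $\sqrt{q/n}$, and $qn_\sigma/n\to1$ in probability.

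The central limit theorem and Chebyshev's inequality give weak convergence of the empirical measure, and convergence of its second moment, in probability. This is $W_2$ convergence. Since the sequence was arbitrary, the convergence is uniform in $n\ge d$. $\square$

On $\mathcal E_1$, for unit $e\in\mathbb R^m$, part (i) and $P(e\cdot\xi)^4\le3$ give
$$P_n\mathbf 1_\sigma\ge\tfrac1{2q},\quad|M_\sigma|\le C\delta,\quad P_n(e\cdot\xi)^2\le C,\quad P_n\big[(e\cdot\xi)^2\mathbf 1\{(e\cdot\xi)^2>1/\delta\}\big]\le C\delta.\tag{3}$$

### B.2 Comparison with Gaussian inputs

Let $N(w)=(\sum_jw_j^6)^{1/2}$, a convex function.

**Lemma 2.** *If $g$ is a translate of $\psi$ or $\psi'$ and $|w|\le C$, then*
$$\big|P[g(w\cdot\xi)\,\xi]-w\,\mathbb Eg'(|w|G)\big|\le CN(w).$$

*Proof.* Averaging over $\xi_j$ and using Taylor's formula twice,
$$P[g(w\cdot\xi)\xi_j]=w_jP[g'(w\cdot\xi-w_j\xi_j)]+O(|w_j|^3)=w_jP[g'(w\cdot\xi)]+O(|w_j|^3).$$
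Signs and Gaussians share their first three moments. Replacing one coordinate at a time therefore gives $|P[g'(w\cdot\xi)]-\mathbb Eg'(|w|G)|\le C\sum_jw_j^4\le C|w|N(w)$. $\square$

### B.3 The irrelevant weights are delocalized

**Lemma 3.** *There are constants $0<r_0<r_1$ such that, with $\Theta=\{\theta:r_0\le r\le r_1,\ |u|\le r_1\}$,*
$$\|\hat f-f^*\|_n\le C\sqrt\delta,\qquad\hat\pi(\Theta^c)\le e^{-d},\qquad\hat\mu\big(\|v\|_\infty>C\delta^{1/4}\big)\le d^{-2}.$$

*Proof.* The first step is the comparison of objectives used by Suzuki et al. (2023). By (1),
$$\lambda\mathrm{KL}(\hat\mu\|\nu)-\lambda\mathrm{KL}(\mu^*\|\nu)=\lambda\mathrm{KL}(\hat\mu\|\mu^*)+P[\alpha^*(\hat f-f^*)].$$
Optimality of $\hat\mu$, (2) and Lemma 1 yield
$$\kappa\|\hat f-f^*\|_n^2\le(P_n-P)[\alpha^*(\hat f-f^*)]\le2\sup_x|(P_n-P)[\alpha^*h_x]|\le C\delta.$$
Consequently $\sup_x|P_n[\hat\alpha h_x]-P[\alpha^*h_x]|\le C\sqrt\delta$, and
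$$\mathrm d\hat\mu/\mathrm d\mu^*\le e^{Cd\sqrt\delta}.\tag{4}$$

Next, (1) gives $\mathrm d\hat\mu/\mathrm d\nu\le e^{2\bar Rd/\tau}$. Gaussian tails and the bound $\nu(|v|\le r_0)\le(Cr_0)^m$ let us choose $r_0,r_1$ with
$$\hat\pi(\Theta^c)+\hat\mu(|b|>r_1\sqrt d)\le e^{-d}.$$

For the last claim, we use the fact that a large irrelevant weight acts as a random bias, and biases are much cheaper under $\nu$. Fix $j$ and write $U(b,v_j)=P[\alpha^*h_x]/\lambda$, suppressing the other coordinates. Since $\alpha^*$ does not depend on $\xi_j$,
$$U(b,v_j)=\tfrac12\sum_\pm U(b\pm v_j,0),\qquad\text{so}\qquad e^{U(b,v_j)}\le\tfrac12\sum_\pm e^{U(b\pm v_j,0)}.$$
Let $Z_0=\int e^{U(b,0)}\mathrm d\nu$ and $\mathcal A_j=\{\eta<|v_j|\le r_1,\ |b|\le r_1\sqrt d\}$. On $\mathcal A_j$, shifting $b$ by $\pm v_j$ changes its Gaussian density by a factor of at most $e^{C\sqrt d}$. Hence
$$\int_{\mathcal A_j}e^U\mathrm d\nu\le2e^{C\sqrt d-\lambda_1d\eta^2}Z_0 .$$
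Restricting to $|v_j|\le d^{-1/2}$ and using $|\partial_{v_j}U|\le Cd$ gives $\int e^U\mathrm d\nu\ge e^{-C\sqrt d}Z_0$. Together with (4),
$$\hat\mu(\|v\|_\infty>\eta)\le e^{-d}+2d\exp\big(C\sqrt d+Cd\sqrt\delta-\lambda_1d\eta^2\big).$$
Since $d\sqrt\delta\ge d^{2/3}$, it suffices to take $\eta$ to be a large multiple of $\delta^{1/4}$. $\square$

### B.4 Coupling with the symmetrized network

Let $\tilde\mu$ be the measure under which $\theta\sim\hat\pi$ and, given $\theta$, the vector $v$ is uniform on the sphere of radius $r$. Since $|\xi|=\sqrt m$, its output $\tilde f_\sigma$ depends only on $\sigma$. Put
$$\tilde\alpha_\sigma=A_\sigma(\tilde f_\sigma),\qquad D=\hat f-\tilde f.$$
Given $\theta\sim\hat\pi$, let $(v,v')$ be a measurably chosen $W_2$-optimal coupling of $\hat\mu(\cdot\mid\theta)$ and $\tilde\mu(\cdot\mid\theta)$. Write $\langle X\rangle=\mathbb E[X\mathbf 1\{\theta\in\Theta\}]$. For fixed $\theta$, define the following functions of $w\in\mathbb R^m$:
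$$H(w)=P_n[\hat\alpha\,\psi(p_\sigma+w\cdot\xi)],\quad\tilde H(w)=P_n[\tilde\alpha\,\psi(p_\sigma+w\cdot\xi)],\quad\Phi(w)=P[\tilde\alpha\,\psi(p_\sigma+w\cdot\xi)].$$
Let $\Phi_G(w)=q^{-1}\sum_\sigma\tilde\alpha_\sigma\varphi_{|w|}(p_\sigma)$, which is radial. Since $\partial_r\varphi_r=r\varphi_r''$, Lemmas 1 and 2 give
$$|\nabla(\tilde H-\Phi)|+\|\nabla^2(\tilde H-\Phi)\|\le C\delta,\qquad|\nabla(\Phi-\Phi_G)(w)|\le CN(w)\quad(|w|\le r_1).\tag{5}$$

**Lemma 4.** *We have*
$$\langle|v-v'|^2\rangle+\|D\|_n^2\le C\delta^2,\qquad\langle N(v)^2+N(v')^2\rangle\le C\delta^3,\qquad\max_\sigma|\tilde f_\sigma-f^*(\sigma)|\le C\sqrt\delta.$$

*Proof.* Put $W^2=\langle|v-v'|^2\rangle$. Under $\nu$, the law of $v$ given $\theta$ is also uniform. The chain rule therefore gives
$$\mathrm{KL}(\hat\mu\|\nu)=\mathrm{KL}(\hat\mu\|\tilde\mu)+\mathrm{KL}(\tilde\mu\|\nu).$$
By (T1) and $\lambda=\tau/d$, we have $\lambda\mathrm{KL}(\hat\mu\|\tilde\mu)\ge cW^2$. Comparing the objective at $\hat\mu$ and $\tilde\mu$ and using (2),
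$$\kappa\|D\|_n^2+cW^2\le P_n[\tilde\alpha D]\le a\langle\tilde H(v)-\tilde H(v')\rangle+Ce^{-d}.$$
Since $\Phi_G(v)=\Phi_G(v')$, integrating (5) along the segment from $v'$ to $v$ gives
$$|\tilde H(v)-\tilde H(v')|\le C|v-v'|\big(\delta+N(v)+N(v')\big).$$
The moments of the uniform law give $\langle N(v')^2\rangle\le Cd^{-2}$. Distinguishing whether or not $|v_j|\le2|v_j'|$, we also have
$$v_j^6\le64(v_j')^6+4\|v\|_\infty^4(v_j-v_j')^2.$$
Lemma 3 then implies $\langle N(v)^2\rangle\le C(d^{-2}+\delta W^2)$. By Cauchy–Schwarz,
$$\kappa\|D\|_n^2+cW^2\le C\delta W+C\sqrt\delta\,W^2+Ce^{-d}.$$
For small $\delta$, this proves the first two claims. The third follows from Lemma 3, the triangle inequality for $\|\cdot\|_n$, and $P_n\mathbf 1_\sigma\ge1/(2q)$. $\square$

Given $\theta$, the variable $v'\cdot\xi$ has the law of $r\sqrt m\,G_1/|(G_1,\dots,G_m)|$ for independent standard normals $G_j$. For $\theta\in\Theta$ and 1-Lipschitz $g$, it follows that
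$$\big|\mathbb E[g(v'\cdot\xi)\mid\theta]-\mathbb Eg(rG)\big|\le Cd^{-1/2}.\tag{6}$$
In particular, $|F_\sigma(0)-\tilde f_\sigma|\le Cd^{-1/2}$.

### B.5 Shape of the reduced network

**Lemma 5.** *Let $\mathbf 1\in\mathbb R^q$ be the all-ones vector.*

*(i) $\|\Lambda\|+\|\Lambda^{-1}\|\le C$, and $y_\sigma F_\sigma(0)\ge7\gamma/8$ for all $\sigma$.*

*(ii) All partial derivatives of $F_\sigma$ lie in $(0,C]$. On each ball $|t|\le L$, they are at least a constant $c_L>0$.*

*(iii) There is a constant $T$ such that $F_\sigma(T\mathbf 1)\ge3\gamma/4$ and $F_\sigma(-T\mathbf 1)\le-3\gamma/4$ for all $\sigma$.*

*Consequently, $c\le\hat\varrho\le C$.*

*Proof.* Since $\int\psi'=2$, we have $0<r\varphi_r'\le\sqrt{2/\pi}$. This bounds $\Gamma$ and the derivatives of $F_\sigma$ from above.

Since $|F_\sigma|\le\bar R$, both diagonal matrices in the definition of $\Lambda$ are bounded and have bounded inverses. Write $\mathsf D=\operatorname{diag}(\ell''(F_\sigma(0)))$. Then $I+\mathsf D\Gamma/q=\mathsf D(\mathsf D^{-1}+\Gamma/q)$ has a bounded inverse because $\Gamma\succeq0$. The margin bound in (i) follows from Lemma 4 and (6).

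Let $\eta=\gamma/(16a)$. Choose a constant $b_0$ such that $|\varphi_r(p_\sigma)-\varphi_r(p_{\sigma'})|\le\eta$ for all $\sigma,\sigma'$ whenever $\theta\in\Theta$ and $|b|>b_0$. Put $\Theta_0=\Theta\cap\{|b|\le b_0\}$, and let $\sigma_\pm$ be patterns with labels $\pm1$. Then
$$7\gamma/4\le F_{\sigma_+}(0)-F_{\sigma_-}(0)\le a\big(2\hat\pi(\Theta_0)+\eta+2e^{-d}\big),$$
so $\hat\pi(\Theta_0)\ge c$. On $\Theta_0$, the triple $(u,b,r)$ ranges over a fixed compact set with $r\ge r_0$. This proves the lower bound in (ii).

On $\Theta_0$, the shift $\beta r^2\chi\cdot T\mathbf 1$ tends to infinity uniformly as $T\to\infty$. On $\Theta\setminus\Theta_0$, it is nonnegative. For a large constant $T$, both cases give
$$\varphi_r(p_\sigma+\beta r^2\chi\cdot T\mathbf 1)\ge\varphi_r(p_{\sigma_+})-\eta.$$
Thus $F_\sigma(T\mathbf 1)\ge F_{\sigma_+}(0)-a\eta-2ae^{-d}\ge3\gamma/4$. The argument for $-T\mathbf 1$ uses $\sigma_-$.

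Parts (i) and (ii) bound $\hat\varrho$ from below, and parts (i) and (iii) bound it from above. $\square$

## C Proofs of Theorems 1, 2 and 3

### C.1 Proof of Theorem 1(a)

Let $Y(\xi)=\langle|(v-v')\cdot\xi|\rangle$. Since $\psi$ is 1-Lipschitz, $|D|\le aY+Ce^{-d}$. Lemma 4 then gives $y_\sigma\hat f\ge3\gamma/4-aY$.

By the triangle inequality, the sub-Gaussian norm of $Y$ is at most $C\langle|v-v'|\rangle\le C\delta$. Hence
$$P_\xi(y_\sigma\hat f\le\gamma/2)\le2e^{-c/\delta^2}.$$
The left side is a multiple of $2^{-m}$, so it is zero when $\delta^{-2}\ge Cd$. This covers all $n\ge Cd^2$. In the remaining range, $\delta^2=d/n$. $\square$

### C.2 Proof of Theorem 2

Constants may now depend on $K$. We have $\delta=\sqrt{d/n}$ and $1/d\le C\delta^2$. By Lemma 4, every unit vector $e$ satisfies
$$\langle(e\cdot v)^2\rangle\le2\langle|v-v'|^2\rangle+2r_1^2/m\le C\delta^2.\tag{7}$$
Since $D$ is bounded, splitting at $(e\cdot\xi)^2=1/\delta$ and using (3) gives
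$$P_n[D^2(e\cdot\xi)^2]\le C\delta.\tag{8}$$
Let $B\in\mathbb R^{q\times m}$ have rows $B_\sigma=P_n[\mathbf 1_\sigma\hat\alpha\,\xi]$. Since $|\hat\alpha-\tilde\alpha|\le|D|$, (3) and Lemma 4 give $|B_\sigma|\le C\delta$.

**Step 1: integration by parts on the sphere.** By (1), the law of $v$ given $\theta$ has density proportional to $e^{aH(v)/\lambda}$ with respect to the uniform law. Let $\Pi_v=I-vv^\top/r^2$ and
$$J=\frac{d}{m-1}\,\beta r^2\,\Pi_v\nabla H(v).$$
The coordinates of $v$ are eigenfunctions of the spherical Laplacian with eigenvalue $-(m-1)/r^2$. Hence, for every $C^1$ function $g$,
$$\mathbb E[g(v)\,v\mid\theta]=\frac{r^2}{m-1}\mathbb E[\Pi_v\nabla g(v)\mid\theta]+\mathbb E[g(v)J\mid\theta].\tag{9}$$

**Step 2: the drift is almost a function of $\theta$.** Put $S=\beta r^2B^\top\chi$ and $\Xi=J-S$. We claim that
$$\langle|\Xi|^2\rangle\le C\delta^2,\qquad\sup_{|e|=1}\langle(e\cdot\Xi)^2\rangle\le C\delta^3.\tag{10}$$
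Let $V=H-\Phi=(\tilde H-\Phi)+P_n[(\hat\alpha-\tilde\alpha)\psi(p_\sigma+w\cdot\xi)]$. By (3), (5), (8) and Cauchy–Schwarz,
$$|\nabla V|\le C\delta,\qquad\|\nabla^2V\|\le C\delta+\sup_{|e|=1}P_n[|D|(e\cdot\xi)^2]\le C\sqrt\delta.$$
Since $\Phi$ is even, $\mathbb E[\nabla\Phi(v')\mid\theta]=0$. By (6),
$$\bar V:=\mathbb E[\nabla V(v')\mid\theta]=\mathbb E[\nabla H(v')\mid\theta]=B^\top\chi+O(\delta d^{-1/2}).$$
Now decompose
$$\Pi_v\nabla H(v)-\bar V=\Pi_v\nabla\Phi(v)-\frac{v\cdot\nabla V(v)}{r^2}\,v+\big(\nabla V(v)-\bar V\big).$$

- The first term has norm at most $CN(v)$, by (5) and because $\Phi_G$ is radial. Its mean square is $O(\delta^3)$.
- The second has norm $O(\delta)$. By (7), its component along $e$ has mean square $O(\delta^4)$.
- The third has norm $O(\delta)$. The function $e\cdot\nabla V$ is $C\sqrt\delta$-Lipschitz. By the coupling and (T1), the component along $e$ has mean square at most $C\delta(\delta^2+1/d)\le C\delta^3$.

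Replacing $d/(m-1)$ by $1$ in $J$ costs $O(1/d)$, since $|\nabla H|\le C$. This proves (10).

**Step 3: solving for $B$.** A Taylor expansion of $A_\sigma$ gives
$$B_\sigma=\tilde\alpha_\sigma M_\sigma-\ell''(\tilde f_\sigma)P_n[\mathbf 1_\sigma D\,\xi]+O(\delta^{3/2}).\tag{11}$$
Indeed, by (8), the remainder in direction $e$ is at most $CP_n[D^2|e\cdot\xi|]\le C\|D\|_n\sqrt\delta$.

By the definition of $D$,
$$P_n[\mathbf 1_\sigma D\,\xi]=a\big\langle P_n\big[\mathbf 1_\sigma\{\psi(p_\sigma+v\cdot\xi)-\psi(p_\sigma+v'\cdot\xi)\}\,\xi\big]\big\rangle+O(e^{-d}).$$
By Lemma 1, the map $w\mapsto(P_n-P)[\mathbf 1_\sigma\psi(p_\sigma+w\cdot\xi)\xi]$ is $C\delta$-Lipschitz. Replacing $P_n$ by $P$ on the right therefore costs $O(\delta^2)$. Lemmas 2 and 4, together with $\mathbb E[v'\mid\theta]=0$, give
$$P_n[\mathbf 1_\sigma D\,\xi]=\tfrac aq\langle\chi_\sigma v\rangle+O(\delta^{3/2}).$$
By (9) with $g=1$, we have $\langle\chi_\sigma v\rangle=\langle\chi_\sigma S\rangle+\langle\chi_\sigma\Xi\rangle$. By (10), the last vector has norm $O(\delta^{3/2})$. Thus
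$$P_n[\mathbf 1_\sigma D\,\xi]=\tfrac1q(\Gamma B)_\sigma+O(\delta^{3/2}).$$
Insert this into (11), and replace $\tilde f_\sigma$ by $F_\sigma(0)$ at a cost of $O(\delta d^{-1/2})$. We obtain $M=\Lambda B+O(\delta^{3/2})$, and hence
$$\|B-\Lambda^{-1}M\|\le C\delta^{3/2}.\tag{12}$$

**Step 4: the output at a test point.** Fix $(\sigma,\xi)$ and put $Y=(v-S)\cdot\xi$. Given $\theta\in\Theta$, let $g$ solve Stein's equation (T2) for $h(t)=\psi(p_\sigma+S\cdot\xi+t)$. Then $|g|+|g'|\le C$.

Apply (9) to $g(Y)$ and take the inner product with $\xi$. Since $r^2|\Pi_v\xi|^2=r^2m-(v\cdot\xi)^2$,
$$\langle Yg(Y)-r^2g'(Y)\rangle=\frac{\langle g'(Y)\,(r^2-(v\cdot\xi)^2)\rangle}{m-1}+\langle g(Y)\,\Xi\cdot\xi\rangle.$$
The left side equals $\langle\psi(p_\sigma+v\cdot\xi)-\varphi_r(p_\sigma+S\cdot\xi)\rangle$. The first term on the right is $O(\delta^2)$ by (7). As $S\cdot\xi=\beta r^2\chi\cdot B\xi$, it follows that
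$$|\hat f(\sigma,\xi)-F_\sigma(B\xi)|\le C\delta^2+C\langle(\Xi\cdot\xi)^2\rangle^{1/2}.$$
Since $F_\sigma$ is Lipschitz,
$$|\hat f(\sigma,\xi)-F_\sigma(\Lambda^{-1}M\xi)|\le C\delta^2+C\sqrt{\xi^\top Q\xi},$$
where
$$Q=\langle\Xi\,\Xi^\top\rangle+(B-\Lambda^{-1}M)^\top(B-\Lambda^{-1}M).$$
By (10) and (12), $\operatorname{tr}Q\le C\delta^2$ and $\|Q\|\le C\delta^3$. Applying (T3) with $\eta=c\delta^{1/4}$, the difference exceeds $\delta^{1/4}$ with probability at most $Ce^{-c\delta^{-5/2}}$. $\square$

### C.3 Proofs of Theorem 3 and Theorem 1(b)

Consider any sequence of samples in $\mathcal E$ with $d\to\infty$, $n/d\to\infty$ and $n=O(d^2)$. Put
$$s=\frac{\sqrt n}d,\qquad X=\sqrt q\,M\xi=\frac1{\sqrt n}\sum_j\bar M_j\xi_j,\qquad\Omega_\sigma(x)=y_\sigma F_\sigma(\Lambda^{-1}x/\sqrt q).$$
By Theorem 2,
$$y_\sigma\hat f(\sigma,\xi)=\Omega_\sigma(X)+o(1)\quad\text{outside a set of probability }e^{-\omega(n/d)}.\tag{13}$$
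The functions $\Omega_\sigma$ are uniformly bounded and Lipschitz. Pass to a subsequence along which $s\to s_\infty\in[0,\infty)$ and each $\Omega_\sigma\to\Omega_\sigma^\infty$ locally uniformly.

**Large deviations of $X$.** For $\eta\in\mathbb R^q$,
$$\frac dn\log P\big[e^{(n/d)\eta\cdot X}\big]=\frac1d\sum_{j=1}^m\frac{\log\cosh(s\,\eta\cdot\bar M_j)}{s^2}\ \longrightarrow\ \frac{\mathbb E\log\cosh(s_\infty|\eta|G)}{s_\infty^2}.$$
The limit is read as $|\eta|^2/2$ if $s_\infty=0$. The convergence follows from $\mathcal E_2$, because $t\mapsto s^{-2}\log\cosh(st)$ has derivative at most $|t|$ in absolute value.

The limit is finite and differentiable. By (T4), $X$ satisfies the large deviation principle with speed $n/d$ and rate $I(|x|)$, where
$$I(\varrho)=\Psi(s_\infty\varrho)/s_\infty^2,$$
read as $\varrho^2/2$ if $s_\infty=0$.

**Proof of Theorem 3.** Let $\varrho_\infty=\min\{|x|:\min_\sigma\Omega_\sigma^\infty(x)\le0\}$. By Lemma 5, it lies in $[c,C]$. Fix a small $\eta>0$. On the closed ball of radius $\varrho_\infty-\eta$, every $\Omega_\sigma^\infty$ is bounded below by a positive number.

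By Lemma 5(ii), $\Omega_\sigma$ decreases in the direction $-y_\sigma\Lambda\mathbf 1$ at a rate that is uniformly bounded below on bounded sets. Hence $\Omega_\sigma^\infty$ has no local minimum. For some $\sigma$, there is therefore an open ball $\mathcal U\subset\{|x|<\varrho_\infty+\eta\}$ on whose closure $\Omega_\sigma^\infty<0$.

These two facts show that $\hat\varrho\to\varrho_\infty$. With (13), they also give
$$q^{-1}P(X\in\mathcal U)-e^{-\omega(n/d)}\le\mathrm{err}(\hat f)\le P(|X|\ge\varrho_\infty-\eta)+e^{-\omega(n/d)}.$$

If $s_\infty\varrho_\infty<\sqrt{2/\pi}$, then $I$ is finite, positive and continuous at $\varrho_\infty$. Letting $\eta\downarrow0$ gives
$$-\frac dn\log\mathrm{err}(\hat f)\to I(\varrho_\infty)=\lim\frac{d^2}{n}\Psi(\zeta).$$

If $s_\infty\varrho_\infty>\sqrt{2/\pi}$, then $n\asymp d^2$ and $I(\varrho_\infty-\eta)=\infty$ for small $\eta$. Thus $\mathrm{err}(\hat f)\le e^{-\omega(d)}<2^{-d}$, which forces $\mathrm{err}(\hat f)=0$.

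Every sequence of samples in $\mathcal E$ has a subsequence of this kind, so both conclusions hold uniformly on $\mathcal E$. $\square$

**Proof of Theorem 1(b).** Suppose the claim fails for every $C$. Then there are a pattern $\sigma$ and a sequence of samples in $\mathcal E$ with $n/d\to\infty$, $s\to0$ and
$$\frac dn\log P_\xi(y_\sigma\hat f\le-\gamma/2)\to-\infty.$$
Pass to a subsequence as above. By Lemma 5(iii), $\Omega_\sigma\le-3\gamma/4$ at the point $-y_\sigma\sqrt q\,T\Lambda\mathbf 1$, whose norm is bounded. Hence $\Omega_\sigma^\infty(x_0)\le-3\gamma/4$ for some $x_0$, and $\Omega_\sigma^\infty<-2\gamma/3$ on a ball around $x_0$.

By (13) and the large deviation lower bound, the limit inferior of the displayed quantity is at least $-|x_0|^2/2$. This is a contradiction. $\square$

### C.4 Proof of Corollary 1

The error bounds follow directly from the margins in Theorem 1.

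Fix $\sigma$, and let $\Delta(\xi)$ be the Hamming distance from $\xi$ to the set $\{\xi':y_\sigma\hat f(\sigma,\xi')\le-\gamma/2\}$. Every point of this set is misclassified by $f$. Theorem 1(b) and McDiarmid's inequality give
$$e^{-Cn/d}\le P(\Delta=0)\le e^{-2(P\Delta)^2/m},$$
so $P\Delta\le C\sqrt n$. A second application gives $P(\Delta>P\Delta+\sqrt n)\le e^{-2n/m}\le e^{-n/d}$. $\square$
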